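\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Sharp rate and bias of the gradient-push algorithm]
{Sharp rate and bias of the gradient-push algorithm on every directed network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C25; Secondary 68W15, 60J10}

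\begin{abstract}
We study the gradient-push algorithm with constant stepsize for minimizing $f=\frac1n\sum_{j=1}^n f_j$ over a directed network. The local costs are convex and $L$-smooth, and only their average is $\mu$-strongly convex. For every mixing matrix and every stepsize in a range $(0,c/L]$, we determine the worst-case linear rate and the worst-case limiting error up to constant factors, provided that $\kappa=L/\mu\ge 64n$. It follows that the best constant stepsize reaches accuracy $\ep$ in
\[
\Theta\Big(\Big(\frac{\kappa}{\gamma}+\frac{\sqrt{\kappa}\,\beta\zeta}{\mu\ep}\Big)\log\frac1\ep\Big)
\]
iterations. Here $\zeta$ measures the heterogeneity of the costs, $\gamma$ is the smallest nonzero singular value of the Laplacian of the network, and $\beta\le 3/\gamma$ is explicit. Thus the spectral gap, in which the known bounds for directed networks are expressed, does not govern the algorithm. On the directed ring the network factor improves from $n^2$ to $n$, and the stepsize $1/L$ converges $n$ times more slowly than the stepsize $1/(nL)$. The main tool is a dimension-free inequality for convex functions along trajectories, which does not require the network to mix.
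\end{abstract}

\maketitle

\section{Introduction}\label{sec-1}

This paper concerns $n\ge2$ agents who jointly solve
\begin{equation}\label{eq-1-1}
\min_{x\in\R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x).
\end{equation}
Agent $j$ knows only $f_j$, and messages travel along the edges of a directed graph. The basic method in this setting is the gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO}, which combines local gradient steps with the push-sum protocol \cite{KDG}. With a constant stepsize $\alpha>0$ it reads
\begin{equation}\label{eq-1-2}
\begin{split}
w_i(t+1)&=\sum_{j=1}^n W_{ij}\big(w_j(t)-\alpha\nabla f_j(z_j(t))\big),\\
y_i(t+1)&=\sum_{j=1}^n W_{ij}y_j(t),\qquad z_i(t)=\frac{w_i(t)}{y_i(t)}.
\end{split}
\end{equation}
The initial weights $y_i(0)$ are positive and sum to $n$. The usual choice is $y_i(0)=1$, and for a doubly stochastic $W$ this gives decentralized gradient descent in its adapt-then-combine form. We work under the following hypotheses.

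\begin{ass}\label{ass-1}
The matrix $W$ is nonnegative and column stochastic, its diagonal is positive, and its graph is strongly connected.
\end{ass}

\begin{ass}\label{ass-2}
Each $f_j$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. The minimizer $x_*$ of $f$ satisfies $\frac1n\sum_{j}\|\nabla f_j(x_*)\|^2\le\zeta^2$. We put $\kappa=L/\mu$.
\end{ass}

Let $\pi$ be the positive probability vector with $W\pi=\pi$. Set $\delta_i=n\pi_i$, with extreme values $\delta_{\min}\le1\le\delta_{\max}$. We measure the error by
\[
\Err(t)=\Big(\sum_{i=1}^n\pi_i\|z_i(t)-x_*\|^2\Big)^{1/2}.
\]
The \emph{spectral gap} is $1-\rho$, where $\rho$ is the operator norm of $W-\pi1_n^\top$ for the norm $(\sum_i w_i^2/\pi_i)^{1/2}$.

For symmetric $W$, linear convergence to an $O(\alpha)$-neighborhood of $x_*$ is classical \cite{YLY}. Koloskova et al.\ \cite{KLBJS} obtained complexity bounds proportional to $1/(1-\rho)$, with a lower bound for the heterogeneity term on a particular network. Bounds and expansions for the limiting error are given in \cite{LM,VMD}. The works \cite{VHJ,TKS} use further eigenvalues of $W$ to describe the effect of gradient noise. For directed networks, the bounds are expressed through the spectral gap and the imbalance of $\pi$; see \cite{CKY,CCK,LSCS}. These two parameters also appear in the lower bounds of \cite{LHXY}, which are worst cases over classes of networks.

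\subsection{Sharp results for the gradient-push algorithm with constant stepsize}

Our starting point is the work of Choi, Choi and Kim \cite{CCK}. They used the fact that the mixing step and the gradient step are nonexpansive in the same weighted norm. From this they deduced linear convergence to an $O(\alpha)$-neighborhood for stepsizes up to order $\delta_{\min}/L$, a range in which $\rho$ does not appear. Their theorem covers strongly convex local costs, and convex quadratic local costs with a strongly convex sum. In the second case the rate comes from a compactness argument and is not explicit. In both cases the radius of the neighborhood still carries the factor $1/(1-\rho)$. This raises the following question.

\smallskip
\noindent\textbf{Problem.} On a given network and with a given stepsize, how fast is the gradient-push algorithm, and how close does it get to $x_*$? Does the spectral gap play any role?
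\smallskip

We answer it for general convex local costs. Let $D=\mathrm{diag}(\delta_1,\dots,\delta_n)$ and consider the Laplacian
\[
\Lambda=(I-W)D.
\]
Its kernel is spanned by $1_n$ and its range is $1_n^\perp$. We write $\Lambda^\dagger$ for its pseudoinverse.

\begin{defn}\label{def-1-1}
With $q$ ranging over the unit vectors of $\R^n$ orthogonal to $1_n$, and for $a>0$, we set
\[
\gamma=\min_q\|\Lambda q\|,\qquad \beta=\max_q\|\Lambda^\dagger Wq\|,\qquad
\lambda(a)=\min\Big\{1,\ \min_q\Big(\frac{\ip{q}{\Lambda q}}{a}+\frac{\|\Lambda q\|^2}{a^2}\Big)\Big\}.
\]
\end{defn}

For doubly stochastic $W$, the number $\gamma$ is the singular value gap of Chatterjee \cite{Ch}, who showed that it controls time averages of a Markov chain. For symmetric $W$, the number $\beta$ appears in \cite{LM,VMD}. We always have $\gamma\ge\delta_{\min}(1-\rho)$ and $\beta\le3/\gamma$, and $\lambda(a)=1$ for $a\le\gamma$ (Lemma \ref{lem-3-1}). The first term in $\lambda(a)$ sees only the symmetric part of $\Lambda$. The second also sees transport around directed cycles.

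Fix $\omega\in(0,1]$ such that $\omega\le y_i(0)/\delta_i\le1/\omega$ for all $i$, and let
\begin{equation}\label{eq-1-3}
\alpha_0=\frac{\omega\delta_{\min}}{L},\qquad
r_\alpha=\alpha\mu\,\lambda(\alpha L),\qquad
\Delta_\alpha=\frac{\sqrt\kappa\,\zeta}{L}\cdot\frac{\min\{1,\alpha L\beta\}}{\lambda(\alpha L)}.
\end{equation}
Our main theorem says that $r_\alpha$ is the rate of the algorithm and $\Delta_\alpha$ is its bias.

\begin{thm}\label{thm-1-2}
There are constants $c,C>0$, depending only on $\omega$, such that the following holds for every $W$ satisfying Assumption \ref{ass-1} and every $\alpha\in(0,\alpha_0]$.
\begin{enumerate}
\item If $\kappa\ge\max\{\log n,\delta_{\max}\}$, then all costs satisfying Assumption \ref{ass-2} obey
\[
\Err(t)\le C\big(e^{-c\,r_\alpha t}\,\Err(0)+\Delta_\alpha\big)\qquad\text{for all }t\ge0 .
\]
\item If $\kappa\ge64n$, there are quadratic costs on $\R^2$ satisfying Assumption \ref{ass-2} with $\zeta=0$, and an initial point, such that $\Err(t)\ge c\,e^{-Cr_\alpha t}\,\Err(0)>0$ for all $t\ge0$.
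\item If $\kappa\ge64n$, then for every $\zeta$ there are quadratic costs on $\R^2$ satisfying Assumption \ref{ass-2} such that $\lim_{t\to\infty}\Err(t)\ge c\,\Delta_\alpha$ from every initial point.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem-1-3}
If $W$ is doubly stochastic and $y(0)=1_n$, then $\omega=1$ and the constants are absolute. For general $W$ and $y(0)=1_n$ one can take $\omega=\min\{\delta_{\min},1/\delta_{\max}\}$. Since $y(t)\to n\pi$, the theorem also applies with $\omega=1/2$ from a time on that depends only on $W$. The condition on $\kappa$ in (1) can always be met by decreasing $\mu$. We do not claim sharpness for $\kappa<64n$, and we have not optimized the constant in $\alpha_0$, which for $\omega=1$ is within a factor two of the one in \cite{CCK}.
\end{rem}

The usual proofs show that the agents stay near consensus and then follow their average. This takes a mixing time, so it cannot give Theorem \ref{thm-1-2}. We compare whole trajectories instead. A gradient step of size $\alpha$ is the mean of a step of size $1/L$ taken with probability $\alpha L/\delta_i$. The motion between two such steps is a doubly stochastic chain on agents and times, whose Poincar\'e constant on the agents is of order $\lambda(\alpha L)$. We show that suitable time averages of the trajectories of different agents nearly coincide, even when the trajectories do not. Jensen's inequality then makes the curvature of $f$ available (Theorem \ref{thm-2-2}).

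\subsection{The best stepsize and the iteration complexity}

The work \cite{CCK} proposes to run \eqref{eq-1-2} with a large stepsize before switching to the Push-DIGing algorithm \cite{NOS}. Theorem \ref{thm-1-2} tells how large this stepsize should be. The rate $r_\alpha$ equals $\alpha\mu$ up to $\alpha=\gamma/L$, and it never exceeds $2\gamma/\kappa$. So in the worst case no stepsize improves on $\gamma/L$ by more than a constant factor. On directed networks a larger stepsize can be much slower (Section \ref{sec-7}). This is in contrast with strongly convex local costs, for which the rate in \cite{CCK} grows linearly in $\alpha$.

\begin{defn}
Given $E_0>\ep>0$, let $N(\ep)$ be the least $N$ for which some $\alpha\in(0,\alpha_0]$ guarantees $\Err(t)\le\ep$ for all $t\ge N$, for all costs satisfying Assumption \ref{ass-2} in any dimension, and for all initial points with $\Err(0)\le E_0$.
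\end{defn}

\begin{thm}\label{thm-1-5}
Let $W$ satisfy Assumption \ref{ass-1}, let $\kappa\ge64n$ and let $E_0/\ep\ge4/\omega^2$. Then, up to factors depending only on $\omega$,
\begin{equation}\label{eq-1-4}
N(\ep)\asymp\Big(\frac\kappa\gamma+\frac{\sqrt\kappa\,\beta\zeta}{\mu\ep}\Big)\log\frac{E_0}{\ep}.
\end{equation}
The upper bound holds as soon as $\kappa\ge\max\{\log n,\delta_{\max}\}$.
\end{thm}

On the directed ring with the standard weights, $1/\gamma$ and $\beta$ are of order $n$, while $1/(1-\rho)$ is of order $n^2$. Table \ref{tab-1} compares Theorem \ref{thm-1-5} with earlier results for exact gradients.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Ref. & Matrix $W$ & Local costs & Iterations\\ \hline
\cite{KLBJS} & symmetric & strongly convex & $O\big(\frac{\kappa}{1-\rho}+\frac{\sqrt\kappa\,\zeta}{(1-\rho)\mu\ep}\big)$\\ \hline
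\cite{VMD} & symmetric & strongly convex & $O\big(\kappa(1+\beta)+\frac{\kappa\beta\zeta}{\mu\ep}\big)$\\ \hline
\cite{CCK} & column stochastic & convex quadratic & not explicit\\ \hline
Theorem \ref{thm-1-5} & column stochastic & convex & $\Theta\big(\frac\kappa\gamma+\frac{\sqrt\kappa\,\beta\zeta}{\mu\ep}\big)$ for each $W$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Iterations needed to come within distance $\ep$ of $x_*$, without logarithmic factors.}\label{tab-1}
\end{table}

Related phenomena are known for methods with a single iterate. When $W$ is a cyclic permutation, \eqref{eq-1-2} consists of $n$ copies of the incremental gradient method. That method is analyzed in \cite{MKR}, from which we borrow the idea of measuring distances from a shifted center. For its special case, the Kaczmarz method, the role of the relaxation parameter is studied in \cite{OZ}. For a single iterate driven by a Markov chain, hitting times are used in \cite{Ev}.

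Section \ref{sec-2} states the intermediate results. Section \ref{sec-3} studies the network quantities, and Section \ref{sec-4} proves the inequality for trajectories. The upper bound is proved in Section \ref{sec-5}. Section \ref{sec-6} contains the lower bounds and completes the proofs of the two theorems above. Section \ref{sec-7} works out examples.

\medskip
\noindent\textbf{Notation}
\begin{itemize}
\item $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean. For $q=(q_1,\dots,q_n)\in\R^{nd}$ we put $\|q\|_D^2=\sum_i\delta_i\|q_i\|^2$, and similarly $\|q\|_{D^{-1}}^2$.
\item An $n\times n$ matrix $M$ acts on $\R^{nd}$ as $M\otimes I_d$. Inequalities between quadratic forms on $\R^n$ extend to $\R^{nd}$ coordinate by coordinate.
\item $\Pi=I-\frac1n1_n1_n^\top$, and $\nabla F(z)=(\nabla f_1(z_1),\dots,\nabla f_n(z_n))$.
\item The \emph{Poincar\'e constant} of a doubly stochastic matrix $M$ is the minimum of $\ip{v}{(I-M)v}=\frac12\sum_{i,j}M_{ij}(v_i-v_j)^2$ over unit vectors $v\perp1_n$.
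\end{itemize}

\section{Convergence results}\label{sec-2}

This section collects the statements from which Theorem \ref{thm-1-2} follows. Let $P=D^{-1}WD$. This matrix is row stochastic and $\pi^\top P=\pi^\top$. By Jensen's inequality it is nonexpansive for $\|\cdot\|_D$, which is the property used in \cite{CCK}. Since $Pq=q-D^{-1}\Lambda q$, the amount dissipated in one mixing step is
\begin{equation}\label{eq-2-1}
\cD(q):=\|q\|_D^2-\|Pq\|_D^2=2\ip{q}{\Lambda q}-\|\Lambda q\|_{D^{-1}}^2\ \ge0 .
\end{equation}
For $0<a\le\delta_{\min}$ we put $A=aD^{-1}$ and define the nonnegative matrices
\begin{equation}\label{eq-2-2}
R_a^{(k)}=\big(P(I-A)\big)^{k-1}PA=AW\big((I-A)W\big)^{k-1},\qquad R_a=\sum_{k\ge1}R_a^{(k)}.
\end{equation}
The series converges because the row sums of $P(I-A)$ are less than one. To interpret it, let a particle move from $j$ to $i$ with probability $W_{ij}$, and be marked at each visit to $i$ with probability $a/\delta_i$. Then $(R_a^{(k)})_{ij}$ is the probability that a mark at $j$ is followed, $k$ steps later, by the next mark at $i$.

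\begin{thm}\label{thm-2-1}
For $0<a\le\delta_{\min}$ we have $R_a=a(\Lambda+aW)^{-1}W$. This matrix is doubly stochastic, and its Poincar\'e constant $\ell(a)$ satisfies $\lambda(a)/12\le\ell(a)\le8\lambda(a)$.
\end{thm}

The next result is the core of the paper. We call $b_1,\dots,b_n:\R^d\to[0,\infty)$ \emph{admissible} if they are convex and $L$-smooth, vanish at $0$, and satisfy $\frac1n\sum_ib_i(x)\ge\frac\mu2\|x\|^2$ for all $x$.

\begin{thm}\label{thm-2-2}
Let $b_1,\dots,b_n$ be admissible, $\kappa\ge\max\{\log n,\delta_{\max}\}$ and $0<a\le\delta_{\min}$. Let $\{q(t)\}_{t\in\Z}\subset\R^{nd}$ be finitely supported, and put $e(t+1)=Pq(t)$. Then, with an absolute constant $C$,
\[
\sum_t\|e(t)\|_D^2\le\frac C\mu\sum_{t,i}b_i(e_i(t))
+\frac{C\kappa}{\lambda(a)}\sum_t\Big(\frac{\cD(q(t))}{a}+\frac{\|D(q(t)-e(t))\|^2}{a^2}\Big).
\]
\end{thm}

Along the algorithm, the right-hand side is controlled by the decrease of a Lyapunov function. This gives part (1) of Theorem \ref{thm-1-2} in Section \ref{sec-5}. Parts (2) and (3) have the following explicit forms.

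\begin{thm}\label{thm-2-3}
Let $\kappa\ge64n$ and $\alpha\in(0,\alpha_0]$. There are quadratic costs on $\R^2$ satisfying Assumption \ref{ass-2} with $\zeta=0$, and an initial point with any prescribed value of $\Err(0)$, such that
\[
\Err(t)\ge\frac\omega2\exp\big(-32\,\omega^{-4}r_\alpha t\big)\Err(0)\qquad\text{for all }t\ge0.
\]
\end{thm}

\begin{thm}\label{thm-2-4}
Let $\kappa\ge64n$, $\alpha\in(0,\alpha_0]$ and $\zeta\ge0$. There are quadratic costs on $\R^2$ satisfying Assumption \ref{ass-2} such that, for every initial point and every agent $i$,
\[
\lim_{t\to\infty}\|z_i(t)-x_*\|\ge\max\Big\{\sqrt{\kappa/2}\;\alpha\beta\zeta,\ \frac{\Delta_\alpha}{200}\Big\}.
\]
\end{thm}

\section{Properties of $\lambda(a)$ and $R_a$}\label{sec-3}

Here we relate the quantities of Definition \ref{def-1-1} to each other and prove Theorem \ref{thm-2-1}. Write
\[
Q_a(q)=\frac{\ip{q}{\Lambda q}}a+\frac{\|\Lambda q\|^2}{a^2}.
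\]
Both terms are nonnegative by \eqref{eq-2-1}, and $Q_a(q)=Q_a(\Pi q)$. For $a\le\delta_{\min}$ we have $\|\Lambda q\|_{D^{-1}}^2\le\|\Lambda q\|^2/a$, so \eqref{eq-2-1} gives
\begin{equation}\label{eq-3-1}
\lambda(a)\|\Pi q\|^2\le Q_a(q)\le\frac{2}{a^2}\big(a\cD(q)+\|\Lambda q\|^2\big).
\end{equation}

\begin{lem}\label{lem-3-1}
We have $\delta_{\min}(1-\rho)\le\gamma\le2\delta_{\min}$ and $|\beta-1/\gamma|\le1/\delta_{\min}$, and hence $\beta\le3/\gamma$. Moreover, for $a>0$,
\[
\min\{1,\gamma^2/a^2\}\le\lambda(a)\le2\gamma/a,\qquad\lambda(\omega a)\le\omega^{-2}\lambda(a).
\]
\end{lem}

\begin{proof}
Let $q\perp1_n$ be a unit vector. The norm of $P-1_n\pi^\top$ for $\|\cdot\|_D$ is $\rho$, so
\[
\|\Lambda q\|\ge\ip{q}{D(I-P)q}\ge(1-\rho)\|q-(\pi^\top q)1_n\|_D^2\ge\delta_{\min}(1-\rho).
\]
If $q$ is the $i$-th coordinate vector, then $\|\Lambda q\|\le\sqrt2\,\delta_i$ and $\|\Pi q\|\ge1/\sqrt2$. Hence $\gamma\le2\delta_{\min}$. The bound on $\beta$ follows from $\Lambda^\dagger W=\Lambda^\dagger-\Pi D^{-1}$.

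The lower bound on $\lambda(a)$ and the last inequality are immediate from the definition. The bound $\lambda(a)\le2\gamma/a$ is trivial for $a\le\gamma$. For $a>\gamma$, a vector $q$ attaining $\gamma$ has $Q_a(q)\le\gamma/a+\gamma^2/a^2\le2\gamma/a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-1}]
Write $R$, $\ell$, $\lambda$ for $R_a$, $\ell(a)$, $\lambda(a)$. We have $R=(I-P(I-A))^{-1}PA$, where $D(I-P(I-A))=\Lambda+aW$ and $DPA=aW$. This proves the formula for $R$. The identities $(\Lambda+aW)1_n=aW1_n$ and $1_n^\top(\Lambda+aW)=a1_n^\top$ show that $R$ is doubly stochastic.

Given $v\in\R^n$, let $q=(I-A)Rv+Av$. Then $Pq=Rv$ and $\Lambda q=D(q-Pq)=a(v-Rv)$. Hence
\begin{equation}\label{eq-3-2}
v=q+(a^{-1}I-D^{-1})\Lambda q,\qquad \|v-q\|\le\|\Lambda q\|/a\le Q_a(q)^{1/2}.
\end{equation}
In particular the linear map $v\mapsto q$ is a bijection, and
\[
\ip{v}{(I-R)v}=\frac{\ip{v}{\Lambda q}}{a}=Q_a(q)-\frac{\|\Lambda q\|_{D^{-1}}^2}{a}.
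\]
The subtracted term is at most $2\ip{q}{\Lambda q}/a$ and at most $\|\Lambda q\|^2/a^2$, so it is at most $\frac23Q_a(q)$. Therefore
\begin{equation}\label{eq-3-3}
\tfrac13Q_a(q)\le\ip{v}{(I-R)v}\le Q_a(q).
\end{equation}
By \eqref{eq-3-1}, \eqref{eq-3-2} and $\lambda\le1$ we have $\|\Pi v\|^2\le4Q_a(q)/\lambda$. With \eqref{eq-3-3} this gives $\ell\ge\lambda/12$.

If $\lambda\ge1/4$, then $\ell\le2\le8\lambda$. Otherwise take a unit vector $q\perp1_n$ with $Q_a(q)=\lambda$. The corresponding $v$ has $\|\Pi v\|\ge1/2$ by \eqref{eq-3-2}, and \eqref{eq-3-3} gives $\ell\le4\lambda$.
\end{proof}

\section{An inequality for trajectories}\label{sec-4}

This section proves Theorem \ref{thm-2-2}. Each admissible function $b$ has $\nabla b(0)=0$, so the standard inequalities for smooth convex functions \cite[Theorem 2.1.5]{Ne} give
\begin{equation}\label{eq-4-1}
\|\nabla b(x)\|^2\le2Lb(x),\qquad \ip{x}{\nabla b(x)}\ge b(x)+\frac{\|\nabla b(x)\|^2}{2L}.
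\end{equation}
The first of these, smoothness and Young's inequality yield
\begin{equation}\label{eq-4-2}
b(x+x')\le2b(x)+L\|x'\|^2 .
\end{equation}

After a Fourier transform in time, delays become phases. The first lemma shows that phases can leave at most one slow mode. Matrices of this kind are known as magnetic Laplacians, and passing to a projective space to study their higher eigenvalues is an idea found in \cite{LLPP}. The map $\xi\mapsto\xi\xi^*/\|\xi\|$ is familiar from phase retrieval \cite{BZ}.

\begin{lem}\label{lem-4-1}
Let $\bar S$ be a symmetric stochastic matrix with Poincar\'e constant $\ell>0$, and let $S$ be Hermitian with $|S_{ij}|\le\bar S_{ij}$. Let $\eta_1\le\eta_2$ be the two smallest eigenvalues of $I-S$, and let $\psi$ be a unit eigenvector for $\eta_1$. Then, with $|\psi|=(|\psi_i|)_{i}$,
\[
\ell\,\big\|\Pi|\psi|\big\|^2\le\eta_1\qquad\text{and}\qquad\eta_2\ge\ell/4 .
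\]
\end{lem}

\begin{proof}
The first claim follows from $\ip{|\psi|}{(I-\bar S)|\psi|}\le\psi^*(I-S)\psi$.

Let $\psi'\perp\psi$ be a unit eigenvector for $\eta_2$, and put $\xi_i=(\psi_i,\psi_i')^\top\in\mathbb C^2$. Then $\sum_i\xi_i\xi_i^*=I_2$. Let $r_i=\|\xi_i\|$ and $\Phi_i=\xi_i\xi_i^*/r_i$, with $\Phi_i=0$ if $r_i=0$. Write $|\xi_i^*\xi_j|=r_ir_jc_{ij}$ with $c_{ij}\in[0,1]$. In the Frobenius norm,
\[
\|\Phi_i-\Phi_j\|_F^2=r_i^2+r_j^2-2r_ir_jc_{ij}^2\le2\big(r_i^2+r_j^2-2r_ir_jc_{ij}\big),
\]
because the two sides differ by $(r_i-r_j)^2+2r_ir_j(1-c_{ij})^2$. With $Y=\frac1n\sum_i\Phi_i$ we obtain
\begin{align*}
\eta_1+\eta_2&\ge\frac12\sum_{i,j}\bar S_{ij}\big(r_i^2+r_j^2-2r_ir_jc_{ij}\big)
\ge\frac14\sum_{i,j}\bar S_{ij}\|\Phi_i-\Phi_j\|_F^2\\
&\ge\frac\ell2\sum_i\|\Phi_i-Y\|_F^2=\frac\ell2\big(2-n\|Y\|_F^2\big).
\end{align*}
On the other hand,
\[
n\|Y\|_F^2=\sum_i\mathrm{tr}(\Phi_iY)\le\sum_i\|Y\xi_i\|\le\Big(n\sum_i\|Y\xi_i\|^2\Big)^{1/2}=\sqrt n\,\|Y\|_F .
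\]
Thus $n\|Y\|_F^2\le1$, and $2\eta_2\ge\eta_1+\eta_2\ge\ell/2$.
\end{proof}

Now let $\{S(k)\}_{k\in\Z}$ be nonnegative $n\times n$ matrices with $S(-k)=S(k)^\top$. Suppose that $\bar S=\sum_kS(k)$ is stochastic with Poincar\'e constant $\ell>0$. The formula $(\mathbf Sv)(t)=\sum_kS(k)v(t-k)$ defines a symmetric Markov operator on $\ell^2(\{1,\dots,n\}\times\Z;\R^d)$. We write $\|v\|^2=\sum_{t,i}\|v_i(t)\|^2$ and $\cE(v)=\ip{v}{(I-\mathbf S)v}$.

\begin{prop}\label{pro-4-2}
Let $b_1,\dots,b_n$ be admissible and $\kappa\ge\max\{1,\log n\}$. Every finitely supported $v$ satisfies
\[
\|v\|^2\le\frac{16}\mu\sum_{t,i}b_i(v_i(t))+\frac{96\kappa}{\ell}\,\cE(v).
\]
\end{prop}

\begin{proof}
Let $\sigma=\frac2\ell\log(8n\kappa)$ and $\mathbf H=e^{-\sigma(I-\mathbf S)}$. This is again a symmetric Markov operator, with a kernel of the form $H_{ij}(t-t')\ge0$, and
\begin{equation}\label{eq-4-3}
\sum_kH_{ij}(k)=\big(e^{-\sigma(I-\bar S)}\big)_{ij}\le\frac1n+e^{-\sigma\ell}\le\frac2n .
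\end{equation}
The same bound holds for $\mathbf H^2$. For each agent $j$ define
\[
x^j_i(t)=n\sum_{t'}H_{ij}(t-t')\,v_j(t').
\]
Thus $x^j$ is built from the trajectory of agent $j$ alone, and $\frac1n\sum_jx^j=\mathbf Hv$. Put $\cV=\frac1n\sum_j\|x^j-\mathbf Hv\|^2$.

\smallskip
\noindent\emph{Step 1: convexity.} By \eqref{eq-4-3}, the point $x_i^j(t)/2$ is a convex combination of $0$ and the points $v_j(t')$. We apply Jensen's inequality to $b_j$ and sum over $(i,t)$. The column sums of $\mathbf H$ are one, so
\[
\sum_{t,i}b_j\big(x^j_i(t)/2\big)\le\frac n2\sum_tb_j(v_j(t)).
\]
Admissibility and \eqref{eq-4-2} now give
\begin{equation}\label{eq-4-4}
\frac\mu8\|\mathbf Hv\|^2\le\frac1n\sum_j\sum_{t,i}b_j\big((\mathbf Hv)_i(t)/2\big)\le\sum_{t,j}b_j(v_j(t))+\frac L4\,\cV .
\end{equation}

\noindent\emph{Step 2: the $x^j$ nearly coincide.} We claim that
\begin{equation}\label{eq-4-5}
\cV\le\frac{16}\ell\cE(v)+\frac{\|v\|^2}{4\kappa}.
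\end{equation}
It suffices to treat $d=1$. For a frequency $\theta$, let $S_\theta=\sum_kS(k)e^{-\mathrm ik\theta}$ and $G=e^{-2\sigma(I-S_\theta)}$. The matrix $S_\theta$ satisfies the hypothesis of Lemma \ref{lem-4-1}; let $\eta_1,\eta_2,\psi$ be as in that lemma. The matrix $G$ is the symbol of $\mathbf H^2$, so $G_{jj}\le2/n$. By Plancherel's theorem, $\cV$ is the mean over $\theta$ of $\cV_\theta(\hat v(\theta))$, where
\[
\cV_\theta(\xi)=n\sum_jG_{jj}|\xi_j|^2-\xi^*G\xi\qquad(\xi\in\mathbb C^n).
\]
This form is the variance of the $n$ vectors obtained by multiplying the $j$-th column of $G^{1/2}$ by $n\xi_j$. Hence $0\le\cV_\theta(\xi)\le2\|\xi\|^2$.

Write $G=e^{-2\sigma\eta_1}\psi\psi^*+G'$. Since $\eta_2\ge\ell/4$, the matrix $G'$ is positive semidefinite with norm at most $1/(8n\kappa)$. Therefore
\[
\cV_\theta(\psi)\le ne^{-2\sigma\eta_1}\sum_j\Big(|\psi_j|^2-\frac1n\Big)^2+\frac1{8\kappa}.
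\]
Let $\psi_0$ be the mean of the numbers $|\psi_j|$. Since $1/n$ is the mean of their squares, Lemma \ref{lem-4-1} gives
\[
\sum_j\Big(|\psi_j|^2-\frac1n\Big)^2\le\sum_j\big(|\psi_j|^2-\psi_0^2\big)^2\le4\max_j|\psi_j|^2\,\frac{\eta_1}\ell .
\]
Also $e^{-2\sigma\eta_1}|\psi_j|^2\le G_{jj}\le2/n$. Thus $\cV_\theta(\psi)\le8\eta_1/\ell+1/(8\kappa)$. For $\xi=c\psi+\xi'$ with $\xi'\perp\psi$, we use $\eta_2\ge\ell/4$ once more to get
\[
\cV_\theta(\xi)\le2|c|^2\cV_\theta(\psi)+4\|\xi'\|^2
\le\frac{16}\ell\,\xi^*(I-S_\theta)\xi+\frac{\|\xi\|^2}{4\kappa}.
\]
Averaging over $\theta$ proves \eqref{eq-4-5}.

\smallskip
\noindent\emph{Step 3: conclusion.} Since $e^{-2\sigma x}\ge1-2\sigma x$, we have $\|\mathbf Hv\|^2\ge\|v\|^2-2\sigma\cE(v)$. The hypothesis on $\kappa$ gives $2\sigma\le16\kappa/\ell$. Together with \eqref{eq-4-4} and \eqref{eq-4-5}, this yields
\[
\|v\|^2\le\frac8\mu\sum_{t,i}b_i(v_i(t))+\frac{48\kappa}\ell\cE(v)+\frac12\|v\|^2 ,
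\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-2}]
Put $v(t)=e(t)+D(q(t)-e(t))/a$, and denote the last sum in the theorem by
\[
\mathcal G=\sum_t\frac{\cD(q(t))}a+\|v-e\|^2 .
\]
We have $q(t)=(I-A)e(t)+Av(t)$, and so $e(t+1)=P(I-A)e(t)+PAv(t)$. Iterating gives $e(t)=\sum_{k\ge1}R_a^{(k)}v(t-k)$.

Choose $S(0)=0$ and $S(k)=S(-k)^\top=\frac12R_a^{(k)}$ for $k\ge1$. By Theorem \ref{thm-2-1}, the matrix $\bar S=\frac12(R_a+R_a^\top)$ is stochastic with Poincar\'e constant $\ell\ge\lambda(a)/12$. Moreover,
\begin{align*}
\cE(v)=\ip{v}{v-e}&=\|v-e\|^2+\frac1a\sum_t\ip{e(t)}{D(q(t)-e(t))}\\
&\le\|v-e\|^2+\frac1{2a}\sum_t\big(\|q(t)\|_D^2-\|e(t)\|_D^2\big)\le\mathcal G,
\end{align*}
because $\sum_t\|e(t)\|_D^2=\sum_t\|Pq(t)\|_D^2$. Proposition \ref{pro-4-2} and \eqref{eq-4-2} then give
\begin{equation}\label{eq-4-6}
\|v\|^2\le\frac{32}\mu\sum_{t,i}b_i(e_i(t))+\frac{C\kappa}{\lambda(a)}\,\mathcal G .
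\end{equation}

It remains to insert the weights $\delta_i$. Let $\nu_i=(\sum_t\|v_i(t)\|^2)^{1/2}$. The Cauchy--Schwarz inequality gives $\ip{v}{\mathbf Sv}\le\ip{\nu}{\bar S\nu}$, so $\ell\|\Pi\nu\|^2\le\cE(v)\le\mathcal G$. Splitting $\nu$ into its mean and $\Pi\nu$, and using $\sum_i\delta_i=n$, we find
\[
\sum_t\|e(t)\|_D^2\le2\|\nu\|_D^2+2\delta_{\max}\|v-e\|^2
\le4\|v\|^2+\frac{4\delta_{\max}}\ell\mathcal G+2\delta_{\max}\mathcal G .
\]
The theorem follows from \eqref{eq-4-6} and $\delta_{\max}\le\kappa$.
\end{proof}

\section{Convergence of the gradient-push algorithm}\label{sec-5}

We now prove part (1) of Theorem \ref{thm-1-2}. Throughout, $a=\alpha L\le\omega\delta_{\min}$ and $\lambda=\lambda(a)$. Translating the costs and replacing $w_i(t)$ by $w_i(t)-y_i(t)x_*$, we may assume $x_*=0$. Put
\[
g_i=\nabla f_i(0),\qquad b_i(x)=f_i(x)-f_i(0)-\ip{g_i}{x}.
\]
Then $\sum_ig_i=0$, $\|g\|\le\sqrt n\,\zeta$, and the $b_i$ are admissible. Let $p_i(t)=\nabla b_i(z_i(t))$ and $\cB(t)=\sum_ib_i(z_i(t))$. In the variables $s(t)=D^{-1}w(t)$ and $h(t)=D^{-1}y(t)$, the algorithm becomes
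\begin{equation}\label{eq-5-1}
\tilde s(t)=s(t)-\alpha D^{-1}(p(t)+g),\qquad s(t+1)=P\tilde s(t),\qquad h(t+1)=Ph(t),
\end{equation}
with $s_i(t)=h_i(t)z_i(t)$. Since $P$ is row stochastic,
\begin{equation}\label{eq-5-2}
\omega\le h_i(t)\le1/\omega\qquad\text{for all }i\text{ and }t\ge0 .
\end{equation}

\begin{lem}\label{lem-5-1}
For every $u\in\R^{nd}$ and $t\ge0$,
\[
\|s(t)-u-\alpha D^{-1}p(t)\|_D^2\le\|s(t)-u\|_D^2-\alpha\omega\cB(t)+\frac{2a}\omega\|u\|^2 .
\]
\end{lem}

\begin{proof}
We omit $t$. Since $\alpha/\delta_i\le\omega/L\le h_i/L$, the inequalities \eqref{eq-4-1} give
\begin{gather*}
2\ip{s_i}{p_i}-\frac\alpha{\delta_i}\|p_i\|^2\ge2h_ib_i(z_i)\ge2\omega b_i(z_i),\\
2\ip{u_i}{p_i}\le\frac{\omega}{2L}\|p_i\|^2+\frac{2L}\omega\|u_i\|^2\le\omega b_i(z_i)+\frac{2L}\omega\|u_i\|^2 .
\end{gather*}
The lemma follows by expanding the square and summing over $i$.
\end{proof}

The term $g$ in \eqref{eq-5-1} is absorbed by the choice of the center $u$. Small and large stepsizes need different centers. Set
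\[
m=\frac{\sqrt n\,\zeta\min\{1,a\beta\}}{L\sqrt\lambda},\qquad\text{so that}\qquad\frac{\kappa m^2}\lambda=n\Delta_\alpha^2 .
\]

\begin{lem}\label{lem-5-2}
There are $u,\tilde u,\tilde g\in\R^{nd}$ with $\|u\|\le2m$, $\|P\tilde u\|\le m$ and $\|\tilde g\|\le Lm$ such that
\[
e(t)=s(t)-P\tilde u,\qquad q(t)=\tilde s(t)-\tilde u,\qquad V(t)=\|s(t)-u\|_D^2
\]
satisfy, for all $t\ge0$, the identities $e(t+1)=Pq(t)$ and $D(q(t)-e(t))=-\alpha(p(t)+\tilde g)$, and
\begin{equation}\label{eq-5-3}
V(t+1)+\frac12\cD(q(t))+\alpha\omega\cB(t)\le V(t)+\frac{11}\omega\,am^2 .
\end{equation}
\end{lem}

\begin{proof}
The identity $e(t+1)=Pq(t)$ holds for any $\tilde u$.

\smallskip
\noindent\emph{Case 1: $a\beta\le1$.} Take $u=-\alpha\Lambda^\dagger Wg$, $\tilde u=u-\alpha D^{-1}g$ and $\tilde g=0$. Then $\|u\|\le\alpha\beta\|g\|\le m$. The entries of $Wg$ sum to zero, so $D(u-P\tilde u)=\Lambda u+\alpha Wg=0$. Thus $P\tilde u=u$ and $q(t)=e(t)-\alpha D^{-1}p(t)$. Since $V(t+1)+\cD(q(t))=\|q(t)\|_D^2$, Lemma \ref{lem-5-1} gives \eqref{eq-5-3}.

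\smallskip
\noindent\emph{Case 2: $a\beta>1$.} Now $\|g\|\le Lm\sqrt\lambda$. Take $\tilde u=0$ and $\tilde g=g$, so that the second identity is part of \eqref{eq-5-1}. By \eqref{eq-3-1}, every $q\in\R^{nd}$ satisfies
\[
\alpha|\ip{g}{q}|\le\alpha\|g\|\,\|\Pi q\|\le\sqrt2\,m\big(a\cD(q)+\|\Lambda q\|^2\big)^{1/2}.
\]
Let $\cD(\cdot,\cdot)$ be the symmetric bilinear form of $\cD$. The Riesz representation theorem provides $q_0$ such that, for all $q$,
\[
\alpha\ip{g}{q}=a\cD(q_0,q)+\ip{\Lambda q_0}{\Lambda q},\qquad a\cD(q_0)+\|\Lambda q_0\|^2\le2m^2 .
\]
Take $u=\Lambda q_0$. With $q=q(t)=\tilde s(t)$, expanding squares gives
\begin{align*}
V(t+1)&=\|q-u\|_D^2-\cD(q)+2\ip{u}{\Lambda q},\\
\|q-u\|_D^2&\le\|s(t)-u-\alpha D^{-1}p(t)\|_D^2-2\alpha\ip{g}{q-u}.
\end{align*}
Together with Lemma \ref{lem-5-1}, this yields
\[
V(t+1)+\cD(q)+\alpha\omega\cB(t)\le V(t)+\frac{4}\omega am^2+2\alpha\ip{g}{u}-2a\cD(q_0,q).
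\]
Finally $2\alpha\ip{g}{u}\le3am^2$ and $2a|\cD(q_0,q)|\le\frac12\cD(q)+4am^2$, which proves \eqref{eq-5-3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-1-2} (1)]
Let $M\ge1$ be a constant to be chosen, and let $T=\lceil M\kappa/(a\lambda)\rceil=\lceil M/r_\alpha\rceil$. Until $M$ is chosen, $C$ denotes constants that depend on $\omega$ but not on $M$. Put $\Gamma=V(0)+22\,Tam^2/\omega$. Summing \eqref{eq-5-3} gives
\begin{equation}\label{eq-5-4}
\max_{0\le t\le2T}V(t)\le\Gamma,\qquad\sum_{t=0}^{2T-1}\Big(\frac12\cD(q(t))+\alpha\omega\cB(t)\Big)\le\Gamma .
\end{equation}
Since $\delta_{\max}\le\kappa\le aT$, we also have
\begin{equation}\label{eq-5-5}
\|e(t)-(s(t)-u)\|_D^2\le9\kappa m^2\le9\,Tam^2,
\end{equation}
and hence $\|e(t)\|_D^2\le C\Gamma$ for $t\le2T$.

Let $\chi(t)=\omega\max\{0,1-|t-T|/T\}$. We apply Theorem \ref{thm-2-2} to $q'(t)=\chi(t+1)q(t)$ and $e'(t)=\chi(t)e(t)$, extended by zero to $t<0$. They satisfy $e'(t+1)=Pq'(t)$ and vanish outside $0\le t<2T$. There are three terms to estimate.

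First, $\chi(t)h_i(t)\in[0,1]$ by \eqref{eq-5-2}. So convexity and \eqref{eq-4-2} give $b_i(e_i'(t))\le2b_i(z_i(t))+L\|(P\tilde u)_i\|^2$, and
\[
\frac1\mu\sum_{t,i}b_i(e'_i(t))\le\frac{2\Gamma}{\alpha\omega\mu}+2T\kappa m^2\le\frac{C\kappa\Gamma}a .
\]
Second, $\sum_t\cD(q'(t))\le2\Gamma$ by \eqref{eq-5-4}. Third, we have
\[
D(q'(t)-e'(t))=(\chi(t+1)-\chi(t))De(t)-\alpha\chi(t+1)(p(t)+\tilde g).
\]
Using $\|De(t)\|^2\le\kappa\|e(t)\|_D^2$ and $\|p(t)\|^2\le2L\cB(t)$, we obtain
\[
\sum_t\frac{\|D(q'(t)-e'(t))\|^2}{a^2}\le\frac{C\kappa\Gamma}{a^2T}+\frac8L\sum_{t=0}^{2T-1}\cB(t)+8Tm^2\le\frac{C\Gamma}a .
\]
Theorem \ref{thm-2-2} therefore gives
\[
\sum_t\chi(t)^2\|e(t)\|_D^2\le\frac{C\kappa\Gamma}{a\lambda}\le\frac{CT\Gamma}M .
\]

As $\sum_t\chi(t)^2\ge\omega^2T/2$, some $t\in(0,2T)$ has $\|e(t)\|_D^2\le C\Gamma/M$. We use \eqref{eq-5-5} at this time, and then \eqref{eq-5-3} up to time $2T$, to get
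\[
V(2T)\le\frac CMV(0)+C\,Tam^2 .
\]
Now fix $M=M(\omega)$ with $C/M\le1/2$. Since $r_\alpha\le1$, we have $T\le2M/r_\alpha$ and $Tam^2\le2Mn\Delta_\alpha^2$. Thus $V(2T)\le\frac12V(0)+Cn\Delta_\alpha^2$. The same argument applies on each interval $[2kT,2(k+1)T]$, and \eqref{eq-5-4} controls the intermediate times. Hence
\[
V(t)\le2^{1-t/(2T)}V(0)+Cn\Delta_\alpha^2\qquad\text{for all }t\ge0.
\]
To conclude, note that $\|u\|_D^2\le4\kappa m^2\le4n\Delta_\alpha^2$, and that $\sqrt n\,\Err(t)=\|z(t)\|_D$ lies between $\omega\|s(t)\|_D$ and $\omega^{-1}\|s(t)\|_D$.
\end{proof}

\section{Lower bounds for the rate and the bias}\label{sec-6}

In this section $\kappa\ge64n$, $a=\alpha L$ and $\lambda=\lambda(a)$. The main example gives each agent a line through the origin of $\R^2$. The directions of these lines vary as slowly as possible along the marked chain of Section \ref{sec-2}.

\begin{lem}\label{lem-6-1}
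Let $0<a'\le\delta_{\min}$. There are angles $\varphi_i\in[-\frac12,\frac12]$ such that, with $\tau_i=(\cos\varphi_i,\sin\varphi_i)^\top$ and $J_i=I_2-\tau_i\tau_i^\top$,
\[
\frac1n\sum_{i,j}(R_{a'})_{ij}(\varphi_i-\varphi_j)^2=\frac{4\ell(a')}\kappa,\qquad\bar J:=\frac1n\sum_iJ_i\succeq\frac1\kappa I_2 .
\]
\end{lem}

\begin{proof}
Take $\varphi\perp1_n$ attaining the Poincar\'e constant of $R_{a'}$, scaled so that $\|\varphi\|^2=2n/\kappa\le1/4$. This gives the first identity. The Cauchy--Binet formula and the bound $\sin^2x\ge x^2/2$ on $[-1,1]$ give
\[
\det\bar J=\frac1{n^2}\sum_{i<j}\sin^2(\varphi_i-\varphi_j)\ge\frac{\|\varphi\|^2}{2n}=\frac1\kappa .
\]
Since $0\preceq\bar J\preceq I_2$, both eigenvalues of $\bar J$ are at least $1/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-3}]
Use Lemma \ref{lem-6-1} with $a'=\omega a$, and let $f_i(x)=\frac L2x^\top J_ix$. Then Assumption \ref{ass-2} holds with $x_*=0$ and $\zeta=0$. By linearity it suffices to treat $z_i(0)=x_0:=(1,0)^\top$, for which $\Err(0)=1$. With $\theta_j(t)=a/y_j(t)$, which lies in $(0,1]$ by \eqref{eq-5-2}, the algorithm reads
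\[
w_i(t+1)=\sum_jW_{ij}\big((1-\theta_j(t))I_2+\theta_j(t)\tau_j\tau_j^\top\big)w_j(t).
\]

Let $X_t$ be the Markov chain that starts with law $y(0)/n$ and moves from $j$ to $i$ with probability $W_{ij}$. Then $X_t$ has law $y(t)/n$. Given the chain, mark each time $t$ independently with probability $\theta_{X_t}(t)$. Let $Z_t$ be obtained from $x_0$ by projecting successively onto the lines $\R\tau_{X_k}$ at the marked times $k<t$. By induction, $w_i(t)=n\,\mathbb E[Z_t1_{\{X_t=i\}}]$.

If there is no mark before $t$, then $\ip{x_0}{Z_t}=1$. If the marks occur at the agents $i_1,\dots,i_K$, then
\[
\ip{x_0}{Z_t}=\cos\varphi_{i_1}\cos\varphi_{i_K}\prod_{k=1}^{K-1}\cos(\varphi_{i_{k+1}}-\varphi_{i_k}).
\]
Let $U_t=\sum_{k<K}(\varphi_{i_{k+1}}-\varphi_{i_k})^2$. Since $\cos x\ge e^{-x^2}$ on $[-1,1]$, we have $\ip{x_0}{Z_t}\ge\frac12e^{-U_t}$ in both cases. By \eqref{eq-5-2} and Jensen's inequality,
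\begin{equation}\label{eq-6-1}
\omega^{-1}\Err(t)\ge\frac1n\sum_i\ip{x_0}{w_i(t)}\ge\frac12e^{-\mathbb EU_t}.
\end{equation}

At any given time, a mark occurs at agent $j$ with probability exactly $a/n$. Moreover $a'/\delta_i\le\theta_i(t)\le\omega^{-2}a'/\delta_i$. So by \eqref{eq-2-2}, the next mark occurs at $i$ with conditional probability at most $\omega^{-2}(R_{a'})_{ij}$. Lemma \ref{lem-6-1}, Theorem \ref{thm-2-1} and Lemma \ref{lem-3-1} give
\[
\mathbb EU_t\le ta\,\omega^{-2}\,\frac{4\ell(\omega a)}\kappa\le32\,\omega^{-4}\,\frac{a\lambda}\kappa\,t=32\,\omega^{-4}r_\alpha t .
\]
Inserting this in \eqref{eq-6-1} proves the theorem.
\end{proof}

For the bias we exhibit the limit of the algorithm explicitly. For $y(0)=1_n$, the next lemma is contained in \cite{CCK}.

\begin{lem}\label{lem-6-2}
Let the costs be quadratic and satisfy Assumption \ref{ass-2}. If $\Lambda z^\circ+\alpha W\nabla F(z^\circ)=0$, then $z(t)\to z^\circ$ from every initial point.
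\end{lem}

\begin{proof}
The algorithm has the form $w(t+1)=M_tw(t)+w'$ with a fixed vector $w'$. Since $y(t)\to n\pi$, the matrices $M_t$ converge to a limit $M_\infty$. Apply Theorem \ref{thm-1-2} (1) with $y(0)=n\pi$ to the costs with their linear terms removed. This shows that $M_\infty$ has spectral radius less than one. Hence $w(t)$ converges to the unique solution of $w=M_\infty w+w'$, and by hypothesis this solution is $Dz^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-4}]
We give two examples.

\smallskip
\noindent\emph{First example.} Suppose $\beta>0$. Choose $g\in\R^n$ with $g\perp1_n$, $\|g\|^2=n$ and $\|\Lambda^\dagger Wg\|=\beta\|g\|$. Put $\psi=-\beta^{-1}\Lambda^\dagger Wg$, so that $\psi\perp1_n$ and $\|\psi\|^2=n$. Define
\[
f_i(x_1,x_2)=\frac L4\big(x_2-\sqrt{2/\kappa}\;\psi_ix_1\big)^2+\zeta g_ix_2 .
\]
These costs are convex, and they are $L$-smooth because $2\psi_i^2/\kappa\le1$. Their average is $\frac\mu2x_1^2+\frac L4x_2^2$. So Assumption \ref{ass-2} holds with $x_*=0$. At the points $z_i^\circ=\alpha\beta\zeta\,(\sqrt{\kappa/2},\psi_i)$ we have $\nabla f_i(z_i^\circ)=(0,\zeta g_i)$, and therefore $\Lambda z^\circ+\alpha W\nabla F(z^\circ)=0$. By Lemma \ref{lem-6-2}, the limiting error of every agent is at least $\sqrt{\kappa/2}\,\alpha\beta\zeta$. If $\beta=0$, this bound is trivial.

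Since $\Delta_\alpha\le\sqrt\kappa\,\alpha\beta\zeta/\lambda$, this proves the theorem when $\lambda\ge1/128$.

\smallskip
\noindent\emph{Second example.} Suppose $\lambda<1/128$. Use Lemma \ref{lem-6-1} with $a'=a$, and write $R=R_a$ and $\ell=\ell(a)$. The matrix $K_{ij}=R_{ij}\cos(\varphi_i-\varphi_j)$ satisfies $0\le K_{ij}\le R_{ij}$. Let $1-\eta\le1$ be its spectral radius, and let $c\ge0$ be a corresponding eigenvector with $\|c\|^2=n$. Jensen's inequality for the stationary chain with transition matrix $R$ gives $\frac1n1_n^\top K^k1_n\ge e^{-4k\ell/\kappa}$ for all $k$. Hence
\begin{equation}\label{eq-6-2}
0\le\eta\le4\ell/\kappa\le32\lambda/\kappa .
\end{equation}
Also $\ell\|\Pi c\|^2\le\ip{c}{(I-R)c}\le\ip{c}{(I-K)c}=\eta n$, so $\|\Pi c\|^2\le4n/\kappa\le1/16$. It follows that $c_i\ge2/3$ and $(1-\eta)c_i\ge1/2$ for every $i$. Define
\[
f_i(x)=\frac L2x^\top J_ix-L\eta c_i\ip{\tau_i}{x},\qquad v_i=c_i\tau_i,\qquad z^\circ=Rv .
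\]
Then $\ip{\tau_i}{z_i^\circ}=(Kc)_i=(1-\eta)c_i$. This gives $\|z_i^\circ\|\ge1/2$ and $z^\circ-\nabla F(z^\circ)/L=v$. By Theorem \ref{thm-2-1} we have $(\Lambda+aW)z^\circ=aWv$, which is the equation $\Lambda z^\circ+\alpha W\nabla F(z^\circ)=0$.

The minimizer solves $\bar Jx_*=\frac\eta n\sum_ic_i\tau_i$, and the right-hand side has norm at most $\eta$. Hence $\|x_*\|\le\kappa\eta\le1/4$ and $x_*^\top\bar Jx_*\le\kappa\eta^2$. Therefore $\|z_i^\circ-x_*\|\ge1/4$, while \eqref{eq-6-2} gives
\[
\frac1n\sum_i\|\nabla f_i(x_*)\|^2=L^2\big(x_*^\top\bar Jx_*+\eta^2\big)\le2\kappa L^2\eta^2\le\frac{(46L\lambda)^2}\kappa .
\]
Now multiply the linear terms of the costs by $\sqrt\kappa\,\zeta/(46L\lambda)$. This multiplies $z^\circ$, $x_*$ and $\nabla f_i(x_*)$ by the same factor. Then Assumption \ref{ass-2} holds, and the limiting error of every agent is at least $\sqrt\kappa\,\zeta/(184L\lambda)\ge\Delta_\alpha/200$. The better of the two examples proves the theorem.
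\end{proof}

Theorems \ref{thm-2-3} and \ref{thm-2-4} contain parts (2) and (3) of Theorem \ref{thm-1-2}, whose proof is now complete.

\begin{proof}[Proof of Theorem \ref{thm-1-5}]
Let $C$ be the constant of Theorem \ref{thm-1-2} (1), and take
\[
\alpha=\min\Big\{\frac{\omega\gamma}{2L},\ \frac{\ep}{2C\sqrt\kappa\,\beta\zeta}\Big\}.
\]
By Lemma \ref{lem-3-1} we have $\alpha\le\alpha_0$ and $\lambda(\alpha L)=1$. Thus $r_\alpha=\alpha\mu$ and $C\Delta_\alpha\le\ep/2$, which gives the upper bound.

Conversely, suppose that $\alpha\in(0,\alpha_0]$ guarantees accuracy $\ep$ from time $N$ on. Theorem \ref{thm-2-4} forces $\sqrt{\kappa/2}\,\alpha\beta\zeta\le\ep$. With Lemma \ref{lem-3-1} this gives
\[
r_\alpha\le\min\Big\{\frac{2\gamma}\kappa,\ \frac{\sqrt2\,\mu\ep}{\sqrt\kappa\,\beta\zeta}\Big\}.
\]
Theorem \ref{thm-2-3} forces $32\,\omega^{-4}r_\alpha N\ge\log\frac{\omega E_0}{2\ep}\ge\frac12\log\frac{E_0}\ep$, and the lower bound follows.
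\end{proof}

\section{Examples}\label{sec-7}

We evaluate the results on some doubly stochastic networks with $y(0)=1_n$, so that all constants are absolute. We write $a=\alpha L\in(0,1]$, and statements of sharpness assume $\kappa\ge64n$. If $W$ is normal and $\xi$ runs over its eigenvalues other than $1$, then
\[
\gamma=\min_\xi|1-\xi|,\qquad\beta=\max_\xi\frac{|\xi|}{|1-\xi|},\qquad
\lambda(a)=\min\Big\{1,\ \min_\xi\Big(\frac{1-\mathrm{Re}\,\xi}a+\frac{|1-\xi|^2}{a^2}\Big)\Big\}.
\]
So the complexity depends on the distance from these eigenvalues to the point $1$. The spectral gap is their distance to the whole unit circle.

\subsection{The directed ring}
Let $n\ge3$, let $U$ be the cyclic shift, and let $W=\frac12(I+U)$. These are the standard push-sum weights. We have $1-\rho=1-\cos(\pi/n)\asymp n^{-2}$, whereas
\[
\gamma=\sin\frac\pi n,\qquad\beta=\cot\frac\pi n,\qquad\lambda(a)=\min\Big\{1,\frac{\gamma^2(1+a)}{a^2}\Big\}.
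\]
Table \ref{tab-2} compares this network with its symmetrization $\frac12(W+W^\top)$, whose spectral gap has the same order.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|c|}
\hline
Network & Rate $r_\alpha$ & Bias $\Delta_\alpha$ & $N(\ep)/\log(E_0/\ep)$\\ \hline
directed ring & $\frac{a}{\kappa(1+an)^2}$ & $\frac{\sqrt\kappa\,\zeta}L\,an(1+an)$ & $n\big(\kappa+\frac{\sqrt\kappa\,\zeta}{\mu\ep}\big)$\\ \hline
undirected ring & $\frac{a}{\kappa(1+an^2)}$ & $\frac{\sqrt\kappa\,\zeta}L\,an^2$ & $n^2\big(\kappa+\frac{\sqrt\kappa\,\zeta}{\mu\ep}\big)$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Exact orders on the two rings.}\label{tab-2}
\end{table}

Using the links of a ring in one direction only therefore reduces the worst-case complexity by a factor of order $n$. The remaining factor is of the order of the diameter. On the directed ring the rate is of order $1/(\kappa n)$ at $\alpha=1/(nL)$, and it falls to $1/(\kappa n^2)$ at $\alpha=1/L$. Between these two stepsizes the bias grows quadratically in $\alpha$.

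\subsection{A directed torus}
On the torus $(\Z/k\Z)^2$, with $n=k^2$, let each agent keep half of its mass. It sends the fraction $1/\sqrt2$ of the other half to the right, and the rest upward. Then $1/(1-\rho)\asymp n$. For this walk without the holding step, \cite[Theorem 2.5]{Ch} shows that the smallest nonzero singular value of the generator has order $k^{-4/3}$. Holding only halves the generator. Hence $1/\gamma\asymp\beta\asymp n^{2/3}$ for large $n$, and this is the network factor in \eqref{eq-1-4}.

\subsection{A network that hardly mixes}
Let $W=\vartheta I+(1-\vartheta)U$ with $n\ge3$ and $0<\vartheta\le\frac12$. Then $1/\gamma\asymp\beta\asymp n$ uniformly in $\vartheta$, while $1/(1-\rho)\asymp n^2/\vartheta$. The complexity of the gradient-push algorithm stays bounded as $\vartheta\to0$. So a bound proportional to $1/(1-\rho)$ can be off by an arbitrarily large factor, even on a fixed graph.

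\end{document}
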